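# What a Shared Seed Is Worth in Inner Product Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted MinHash and linear sketches both require a random seed that is common to everyone who computes a sketch. We determine what happens when such a seed is missing. Fix $k\ge2$ parties holding binary vectors of length $n$, and let each of several independent seeds be visible to some group of parties. The goal is to estimate the $k$-way inner product to within $\epsilon n$, where $\epsilon$ lies between $n^{-1/2}$ and a small constant depending on $k$. If no seed is visible to everyone, we prove that the optimal sketch size is $\Theta_k(n^{1-1/\kappa}\epsilon^{-2/\kappa})$ bits, where $\kappa$ is the fractional number of groups needed to cover the parties. With private coins only, this gives $\Theta(\sqrt n/\epsilon)$ for two parties and exponent $1-1/k$ for $k$ parties. The lower bound holds for arbitrary classical sketches. It extends to sparse binary vectors with limited overlap, where sampling is optimal up to the $\log n$ bits needed to name an index.

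## 1 Introduction

The *inner product* of $k$ vectors is $\langle \mathbf a_1,\dots,\mathbf a_k\rangle=\sum_{j=1}^n\prod_{i=1}^k\mathbf a_i[j]$. For binary vectors it is the size of the intersection of $k$ sets, or of a join of $k$ tables on a key. In the sketching approach, party $i$ compresses $\mathbf a_i$ into a short sketch without seeing the other vectors. An estimator then approximates the inner product from the $k$ sketches.

Although they are computed separately, the standard sketches are not statistically independent. Linear sketches apply the same random matrix to every vector, and MinHash applies the same hash functions. This paper asks how much of their accuracy is due to that coordination, and whether a more ingenious sketch could do without it.

**What Was Known.** With a common seed, the sketch size need not depend on $n$. Bessa, Daliri, Freire, Musco, Musco, Santos and Zhang proved the following for Weighted MinHash.

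**Fact 1** (Bessa et al., 2023). *With a common seed, sketches of $O(1/\epsilon^2)$ numbers estimate $\langle\mathbf a,\mathbf b\rangle$ for any $\mathbf a,\mathbf b\in\mathbb R^n$, with probability at least $2/3$, to within*
$$\epsilon\max\big(\|\mathbf a_{\mathcal I}\|\|\mathbf b\|,\ \|\mathbf a\|\|\mathbf b_{\mathcal I}\|\big),$$
*where $\mathcal I$ is the set of indices at which both vectors are non-zero.*

For binary vectors, this dependence on the overlap is optimal (Pagh et al., 2014).

Less is known without a common seed. The parties can sample coordinates independently, which gives error $\epsilon n$ with about $n^{1-1/k}\epsilon^{-2/k}$ samples each. The lower bounds we know of fall short of this by polynomial factors (Table 1).

It is not evident that sampling should be the best method. For example, Fischer et al. (2016) show that $k$ parties with private coins can test whether their inputs are all equal using $\tilde O(\sqrt{nk}+k)$ bits in total. For that problem, the exponent of $n$ does not grow with $k$.

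| Shared seeds | Earlier lower bounds | Optimal size in bits |
|---|---|---|
| One, common to all | $\Omega(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$, known |
| None, two parties | $\Omega(\sqrt n+\epsilon^{-2})$ | $\Theta(\sqrt n/\epsilon)$, **this paper** |
| None, $k$ parties | $\Omega(\sqrt n+n^{1-2/k}+\epsilon^{-2})$ | $\Theta(n^{1-1/k}\epsilon^{-2/k})$, **this paper** |
| One per group of $t<k$ parties | $n^{\Omega(1)}+\Omega(\epsilon^{-2})$ | $\Theta(n^{1-t/k}\epsilon^{-2t/k})$, **this paper** |

*Table 1: Sketch size for error $\epsilon n$ on binary vectors, for fixed $k$ and $n^{-1/2}\le\epsilon\le c_k$. Sources for the earlier bounds are in Section 2.*

### 1.1 Our Contributions

A *sharing pattern* is a family $\mathcal E$ of non-empty subsets of $[k]$ that contains all singletons. Each $e\in\mathcal E$ has an independent, finite-valued random seed $r_e$ of any length, visible to the parties in $e$. The singleton seeds are private coins, and the others are *shared seeds*.

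A sketch is an arbitrary function of one party's vector and the seeds that party sees. The estimator receives all sketches and all shared seeds. Inputs are fixed before the seeds are drawn.

There is a natural way to sample in this model. Each seed $e$ selects every index with some probability $q_e$, and a party keeps an index if all of its seeds select it. Suppose party $i$ can afford sampling rate $p_i\in(0,1]$. Then the largest probability with which this method keeps an index at *all* parties is
$$\rho(p)=\max\Big\{\prod_{e\in\mathcal E}q_e\ :\ q\in(0,1]^{\mathcal E},\ \ \prod_{e\ni i}q_e\le p_i\text{ for all }i\Big\}.\tag{1}$$
With a common seed, $\rho(p)=\min_ip_i$. With no shared seed, $\rho(p)=\prod_ip_i$. Our main result is that this number limits every sketch.

**Theorem 2** (Main Result). *For each $k\ge2$ there is $c>0$ such that the following holds for every sharing pattern. Let $T\le N_1,\dots,N_k\le N\le n$ be positive integers and let $0<\Delta\le T$. Consider estimating $\langle\mathbf a_1,\dots,\mathbf a_k\rangle$ to within $\Delta$, with probability at least $2/3$, whenever $\mathbf a_i\in\{0,1\}^n$ has at most $N_i$ ones and the inner product is at most $T$.*

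1. *Suppose $\sqrt T\le\Delta\le cT$ and $n\ge42N^2/T$. Then every scheme with sketches of $m_1,\dots,m_k\ge1$ bits satisfies*
$$\rho(p)\ge c\,T/\Delta^2,\qquad\text{where } p_i=\min(1,m_i/N_i).$$
2. *Conversely, suppose $\rho(p)\ge\min(1,4T/\Delta^2)$. Then Algorithms 1 and 2 solve the problem, and party $i$ stores at most $20kp_iN_i$ indices. A variant stores $O_k(p_in+\log n)$ bits.*

The two parts match for every allocation of space among the parties, up to factors depending on $k$ and the length of an index. For dense vectors the second loss disappears. Let $\kappa$ be the least total weight of a fractional cover of $[k]$ by sets of $\mathcal E$, so that $\rho(p,\dots,p)=p^\kappa$.

**Corollary 3.** *Fix $k\ge2$ and a pattern in which no seed is visible to all parties. There is $c_k>0$ such that, for $n^{-1/2}\le\epsilon\le c_k$, the optimal number of bits per sketch for error $\epsilon n$ on $\{0,1\}^n$ is $\Theta_k(n^{1-1/\kappa}\epsilon^{-2/\kappa})$.*

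For small constant $\epsilon$, this separates $O(1)$ bits with a common seed from $\Theta(n^{1-1/k})$ bits with private coins. No $k$-party problem on $n$-bit inputs with constant common-seed cost can have a larger separation. Indeed, $O_k(n)$ seed values always suffice (Newman, 1991). Arrange them in a $k$-dimensional grid, and let party $i$ send its sketches for a random slice in direction $i$. The slices meet in one uniformly random seed.

We also obtain the cost of removing the seed from Fact 1.

**Corollary 4.** *Consider two real vectors with at most $N\le n$ non-zeros each, and let $10/\sqrt N\le\epsilon\le1/10$. Without a shared seed, the guarantee of Fact 1 can be attained by storing $O(\sqrt N/\epsilon)$ entries per vector, and it requires $\Omega(\sqrt N/\epsilon)$ bits.*

### 1.2 Motivating Application: Joins Across Repositories

Bessa et al. use inner product sketches to estimate statistics of a join without computing it. Their application is dataset search, where tables are sketched before any query arrives.

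Suppose the tables belong to different repositories. Some groups of repositories may have agreed on hash functions, while others have not. Theorem 2 shows how to use whatever agreements exist: solve (1) and sample at the resulting rates. No other summary does substantially better.

The lower bound applies to every connected natural join of $k$ tables. Replace index $j$ by the row $(j,\dots,j)$, and the join size becomes the inner product. If no seed is shared and every column is a key, then each row lies in at most one result. Independent row sampling therefore matches the bound, whatever the shape of the query.

The private-coin case also describes a seed that is published before the tables are chosen, as in adversarial sketching (Mironov et al., 2008). If a scheme remains accurate in that setting, fixing its best seed yields a private-coin scheme.

### 1.3 Paper Roadmap

Section 2 discusses earlier work. Section 3 treats two parties by a short argument. Section 4 presents the algorithm and the three ingredients of the general lower bound. Complete proofs are in Appendix A.

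## 2 Related Work

**Sketching with a Common Seed.** Linear sketches for join sizes go back to Alon et al. (1999), and MinHash to Broder (1997). Daliri et al. (2024) obtain the guarantee of Fact 1 with faster sampling methods. Lower bounds with a common seed come from the Gap-Hamming problem (Woodruff, 2004; Chakrabarti and Regev, 2012) and, for limited overlap, from Pagh et al. (2014). We claim no novelty for that case. Huang et al. (2019) compare independent and coordinated samples for joins. Kallaugher et al. (2018) prove sketching lower bounds for subgraph counts, using a Hölder-type inequality to limit coordination.

**Simultaneous Messages without a Common Seed.** Two-party equality costs $\Theta(\sqrt n)$ bits with private coins (Ambainis, 1996; Newman and Szegedy, 1996; Babai and Kimmel, 1997). Fischer et al. (2016) extend the square-root lower bound to many parties.

The closest work is by Gavinsky, Ito and Wang (2013). They introduced the hierarchy in which every $t$ parties share a seed. They also proved polynomial lower bounds for Gap-Parity, the constant-gap decision version of our problem. Without shared seeds, their hybrid argument gives exponent $1-2/k$. Their results cover quantum messages and a large constant gap, which ours do not.

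**Techniques.** Several ideas in our proofs have antecedents.

- Drawing several messages from one input is the idea of Babai and Kimmel. Conditioning on samples to remove correlation is known as pinning (Montanari, 2008; Raghavendra and Tan, 2012).
- Hadar et al. (2019) apply strong data processing to correlation estimation.
- Acharya et al. (2020) separate private from public coins in distribution testing by perturbing in directions that the messages convey poorly.
- Eldan (2020) trades entropy for bounded covariance, in the same spirit as our Lemma 7.
- Counting sign patterns to rule out low-dimensional approximation goes back to Alon, Frankl and Rödl (1985).
- Our reduction from sparse to dense vectors follows the direct sum method of Chakrabarti et al. (2001).

## 3 Warmup: Two Parties

**Notation.** Information is measured in nats. For a distribution $\pi$ on $\{\pm1\}^d$, let $\mu(\pi)$ be its mean and $D(\pi)$ its relative entropy with respect to the uniform distribution. Superadditivity and Pinsker's inequality give
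$$\|\mu(\pi)\|^2\le2D(\pi).\tag{2}$$
For $x_1,\dots,x_k\in\{\pm1\}^d$, write $G(x)=\frac1d\langle x_1,\dots,x_k\rangle$. The symbol $\preceq$ denotes the positive semidefinite order.

**Theorem 5** (Two Parties). *Let $10/\sqrt d\le\epsilon\le1/10$. Suppose private-coin sketches of $m_1,m_2\ge1$ bits estimate $G(x,y)$ to within $\epsilon$, with probability at least $2/3$, for all $x,y\in\{\pm1\}^d$. Then $m_1m_2=\Omega(d/\epsilon^2)$.*

The proof is in Appendix A.1. Take random inputs with correlation about $\epsilon$. The first sketch then carries only about $\epsilon^2m_1$ information about the second *vector*. If we sketch the second vector $t$ times, a typical new sketch shares at most a $1/t$ fraction of this information, given the earlier ones. We can take $t$ to be a small multiple of $d/m_2$ while leaving most of the second vector undetermined.

This argument gains only one factor of the form $m_i/d$. For $k$ parties we need $k-1$ of them. Conditioning on one party's sketches also creates correlations among the others, so the general case needs a different method.

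## 4 Main Result: Any Number of Parties and Any Seeds

> **Algorithm 1: Sketch for party $i$**
>
> **Input:** $\mathbf a_i\in\{0,1\}^n$, rates $q$ attaining (1), and the seeds $r_e$ with $i\in e$.
> 1. Use each $r_e$ to draw a set $J_e\subseteq[n]$ that contains every index independently with probability $q_e$.
> 2. Let $\mathcal S_i=\{j:\mathbf a_i[j]=1\}\cap\bigcap_{e\ni i}J_e$.
> 3. Return $\mathcal S_i$ if $|\mathcal S_i|\le20kp_iN_i$, and the empty set otherwise.

> **Algorithm 2: Estimate**
>
> **Input:** sketches $\mathcal S_1,\dots,\mathcal S_k$.
> 1. Return $|\mathcal S_1\cap\dots\cap\mathcal S_k|\big/\prod_eq_e$.

These algorithms are standard, and a variance calculation analyzes them. The work lies in the lower bound, which we first prove for dense sign vectors.

The *view* $V_i$ of party $i$ is its sketch together with the shared seeds it sees. Its *capacity* is the maximum of $I(X;V_i)$ over distributions of its input $X$. An $m$-bit sketch of a vector in $\{\pm1\}^d$ has capacity at most $\min(m,d)$.

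**Theorem 6** (Dense Vectors). *For each $k\ge2$ there is $c_0>0$ such that the following holds for every sharing pattern and $d^{-1/2}\le\epsilon\le c_0$. Suppose a scheme with finite sketches distinguishes $G\ge\epsilon$ from $G\le-\epsilon$ with probability at least $0.6$ on every such input. If party $i$ has capacity at most $p_id$, where $p_i\in(0,1]$, then $\rho(p)\ge c_0/(\epsilon^2d)$.*

The proof has three ingredients.

**Choosing the Input Distribution.** No fixed input distribution can prove Theorem 6, because for a fixed distribution a good common seed can be built into the scheme. We choose the distribution after seeing the scheme, as the solution of an optimization problem.

**Lemma 7** (Regular Inputs). *Let $k\ge2$, $Q:(\{\pm1\}^d)^k\to\mathbb R$, $\Lambda>0$ and $0<\delta<1$. Let $\pi_1,\dots,\pi_k$ maximize*
$$\Psi=\mathbb E\,Q(X_1,\dots,X_k)-\frac\Lambda d\sum_{i=1}^k\Big(D(\pi_i)-\frac{1-\delta}2\|\mu(\pi_i)\|^2\Big),$$
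*where the $X_i\sim\pi_i$ are independent. Then:*

1. *For all $i$ and $u\in\mathbb R^d$, $\ \ln\mathbb E\,e^{\langle u,X_i-\mu(\pi_i)\rangle}\le\frac{\|u\|^2}{2(1-\delta)}$. In particular, $\operatorname{Cov}(X_i)\preceq I/(1-\delta)$.*
2. *If $f_i:\{\pm1\}^d\to[-1,1]$ and $\mathbb Ef_i(X_i)=0$ for all $i$, then $\mathbb E\big[Q\prod_if_i(X_i)\big]\le k\Lambda/d$.*

We will take $Q$ to be a ramp function of $G$ minus the scheme's acceptance probability. By the second claim, the acceptance probability must correlate with products of bounded functions almost as strongly as the ramp does.

**Hiding from a Sketch.** A sketch may describe a few directions of its input very well. The next lemma replaces the input by a nearby bounded vector of which *no* direction is described well.

**Lemma 8** (Hidden Coordinates). *For every $0<\delta<1$ there are $\gamma>0$ and $K\ge1$ with the following property. Let $X\sim\pi$ on $\{\pm1\}^d$ with $D(\pi)\le\gamma d$. Let $V$ be a finite-valued random variable with $I(X;V)\le2pd$, where $0<p\le1$. Then there is $\phi:\{\pm1\}^d\to[-1,1]^d$ such that, with $\beta=\mathbb E[\phi(X)\mid V]$,*
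$$\mathbb E\,\phi(X)=0,\qquad\mathbb E\langle\phi(X),X\rangle\ge(1-\delta)d,\qquad\mathbb E\,\beta\beta^\top\preceq Kp\,I.$$

Up to the factor $K$, the last bound is what we would get if $X$ were uniform and $V$ revealed each coordinate with probability $p$. In this sense every sketch behaves like a sample.

**Accounting for the Seeds.** For samples, Finner's inequality (1992) bounds the probability that all parties keep an index. We need a version for matrices.

**Lemma 9** (Coordination). *Let $A_i$ be a random matrix that depends only on the seeds seen by party $i$. If $0\preceq A_i\preceq I$ and $\mathbb EA_i\preceq p_iI$ for all $i$, then $\mathbb E[A_1\otimes\dots\otimes A_k]\preceq\rho(p)I$.*

To prove Theorem 6, we correlate the scheme's decision with $\Phi=\langle\phi_1(X_1),\dots,\phi_k(X_k)\rangle$. Lemma 7 forces this correlation to be $\Omega(1/\epsilon)$. Lemmas 8 and 9 limit it to $O_k(\sqrt{d\rho(p)})$.

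## A Additional Proofs

### A.1 Two-Party Analysis

We use the strong data processing inequality for the cube (Ahlswede and Gács, 1976; Anantharam et al., 2013). Let the pairs $(X[j],Y[j])$ be independent, each consisting of two uniform signs with correlation $\theta$. If $M$ is a randomized function of $X$, then $I(M;Y)\le\theta^2I(M;X)$.

*Proof of Theorem 5.* Take $X,Y$ as above with $\theta=10\epsilon$, and let $M$ be the sketch of $X$. Let $M^1,\dots,M^t$ be sketches of $Y$ made with independent coins, where $t=\lfloor d/(400m_2)\rfloor+1$. Then
$$I(M;M^1,\dots,M^t)\le I(M;Y)\le\theta^2m_1.$$
By the chain rule, there is $s\le t$ such that $W=(M^1,\dots,M^{s-1})$ satisfies
$$I(M;M^s\mid W)\le100\epsilon^2m_1/t.\tag{3}$$

Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $W$. We run the scheme with fresh coins on $(X,Y)$ and on $(X',Y)$. Given $W$, the sketches in the first run have the law of $(M,M^s)$. In the second run they have the product of its marginals. So (3) bounds the relative entropy between the two laws of the estimate.

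In the first run, $G\ge9\epsilon$ with probability at least $0.99$, by Chebyshev's inequality. The estimate is therefore at least $8\epsilon$ with probability at least $0.66$.

For the second run, note that $I(Y;Y')\le H(W)\le d/400$. The event $\langle Y,Y'\rangle>d/2$ has probability at most $e^{-d/8}$ for independent uniform vectors. By data processing, its actual probability is at most
$$\frac{d/400+\ln2}{d/8}\le0.03,$$
where we used that the hypotheses force $d\ge10^4$. Given $Y$ and $Y'$, the variable $G(X',Y)$ has mean $\theta\langle Y,Y'\rangle/d$ and variance at most $1/d$. Hence $G(X',Y)\le6\epsilon$ with probability at least $0.96$, and the estimate is at most $7\epsilon$ with probability at least $0.64$.

The two laws thus have total variation distance more than $1/4$. By Pinsker's inequality, the right side of (3) is at least $1/8$. Since $t\ge d/(400m_2)$, the theorem follows. ∎

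### A.2 Proofs of the Three Lemmas

*Proof of Lemma 7.* A maximizer exists by compactness.

**Claim 1.** Fix all distributions except $\pi_i$. Put $\lambda=1-\delta$, and let $\omega(x)$ be $d/\Lambda$ times the expectation of $Q$ when party $i$ holds $x$. We have
$$\frac\lambda2\|\mu\|^2=\max_v\Big(\langle v,\mu\rangle-\frac{\|v\|^2}{2\lambda}\Big),$$
with the maximum attained at $v=\lambda\mu$. Therefore $\pi_i$ and $v_*=\lambda\mu(\pi_i)$ jointly maximize
$$\mathbb E_{X\sim\pi}[\omega(X)+\langle v,X\rangle]-D(\pi)-\frac{\|v\|^2}{2\lambda}$$
over all pairs $(\pi,v)$.

Let $L(v)=\ln\big(2^{-d}\sum_xe^{\omega(x)+\langle v,x\rangle}\big)$. By the Gibbs variational principle, $\pi_i(x)\propto e^{\omega(x)+\langle v_*,x\rangle}$, and $v_*$ maximizes $L(v)-\|v\|^2/(2\lambda)$. Consequently
$$\ln\mathbb E\,e^{\langle u,X_i\rangle}=L(v_*+u)-L(v_*)\le\frac{2\langle u,v_*\rangle+\|u\|^2}{2\lambda}=\langle u,\mu(\pi_i)\rangle+\frac{\|u\|^2}{2\lambda}.$$
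Expanding to second order at $u=0$ gives the covariance bound.

**Claim 2.** Draw $\sigma\in\{\pm1\}^k$ uniformly subject to $\prod_i\sigma_i=1$, and let $\pi_i^\sigma=(1+\sigma_if_i)\pi_i$. Each $\pi_i^\sigma$ is a probability distribution, and its average over $\sigma$ is $\pi_i$. We replace every $\pi_i$ by $\pi_i^\sigma$ and average the change in $\Psi$.

- Since $\mathbb E_\sigma\prod_i(1+\sigma_if_i)=1+\prod_if_i$, the term $\mathbb EQ$ changes by $\mathbb E[Q\prod_if_i]$.
- The increase in $D(\pi_i)$ is the mutual information between $\sigma_i$ and a sample from $\pi_i^\sigma$. This is at most $\ln2$.
- By convexity, $\|\mu(\pi_i)\|^2$ does not decrease.

The average change cannot be positive, so $\mathbb E[Q\prod_if_i]\le(\Lambda/d)\,k\ln2$. ∎

*Proof of Lemma 8.* Let $\eta$ denote the binary entropy function. Choose $\gamma\le1/2$ with $\sqrt{6\gamma+2\eta(\gamma)}\le\delta/2$, and set $K=8/(\gamma^3\delta^2)$. Discard values of $V$ that have probability zero.

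**Passing to the dual.** Let $\phi$ range over functions into $[-1,1]^d$. Let $b$ range over $\mathbb R^d$-valued functions of $V$ with $\mathbb E\,bb^\top\preceq KpI$. Both sets are compact and convex. For $v\in\mathbb R^d$ and an $\mathbb R^d$-valued function $h$ of $V$, consider
$$\mathbb E\langle\phi(X),X-v\rangle+\mathbb E\langle h(V),b(V)-\phi(X)\rangle.$$
Its infimum over $(v,h)$ equals $\mathbb E\langle\phi(X),X\rangle$ if $\mathbb E\phi=0$ and $b=\mathbb E[\phi\mid V]$. Otherwise the infimum is $-\infty$. By the minimax theorem, it suffices to show that for each $(v,h)$ the maximum over $(\phi,b)$ is at least $(1-\delta)d$.

Put $g(X)=\mathbb E[h(V)\mid X]$ and $H=\mathbb E\,hh^\top$. Take $b=\sqrt{Kp}\,H^{-1/2}h$, with the inverse taken on the range of $H$, and take the best $\phi$. This shows that the maximum is at least
$$\mathbb E\|X-v-g(X)\|_1+\sqrt{Kp}\,\operatorname{tr}H^{1/2}.\tag{4}$$
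We may assume that the second term is less than $d$.

**Approximating $g$ from a few views.** Let $\mathcal L$ be the span of the eigenvectors of $H$ with eigenvalue above $1/(\gamma^2Kp)$. By our assumption, $\dim\mathcal L\le\gamma d$. Let $h'$ and $g'$ be the projections of $h$ and $g$ onto $\mathcal L^\perp$. Then $\mathbb E\|h'\|^2\le d/(\gamma^2Kp)$.

Set $t=\lfloor\gamma/p\rfloor$, and draw $V^1,\dots,V^t$ independently from the law of $V$ given $X$. Let $Y$ be the average of the vectors $h'(V^s)$, with $Y=0$ if $t=0$. Since $\max(t,1)\ge\gamma/(2p)$,
$$\mathbb E\|Y-g'(X)\|^2\le\frac{\mathbb E\|h'\|^2}{\max(t,1)}\le\frac{2d}{\gamma^3K}=\frac{\delta^2d}4.$$
Define $Z=v+Y+g(X)-g'(X)$. By Cauchy–Schwarz,
$$\mathbb E\|X-v-g(X)\|_1\ge\mathbb E\|X-Z\|_1-\delta d/2.\tag{5}$$

**The vector $Z$ is far from $X$.** For $\tau\in[-1,1]$, let $\sigma_\tau[j]=1$ if $Z[j]>\tau$, and let $\sigma_\tau[j]=-1$ otherwise. The average of $\sigma_\tau[j]$ over uniform $\tau$ is $Z[j]$ clipped to $[-1,1]$. Hence
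$$\|X-Z\|_1\ge d-\mathbb E_\tau\langle X,\sigma_\tau\rangle.\tag{6}$$

Fix $\tau$. Given $V^1,\dots,V^t$, the vector $Z$ lies in a fixed translate of $\mathcal L$. The sets of positive coordinates of the vectors in a translate of $\mathcal L$ form a class of VC dimension at most $\dim\mathcal L$ (Dudley, 1978). By the Sauer–Shelah lemma, $\sigma_\tau$ then takes at most $e^{\eta(\gamma)d}$ values. The $V^s$ are independent given $X$, so
$$I(X;\sigma_\tau)\le t\,I(X;V)+\eta(\gamma)d\le(2\gamma+\eta(\gamma))d.$$
Applying (2) to the law of $X$ given $\sigma_\tau$, we obtain
$$\mathbb E\langle X,\sigma_\tau\rangle\le\sqrt{d\,\mathbb E\big\|\mathbb E[X\mid\sigma_\tau]\big\|^2}\le\sqrt{2d\big(I(X;\sigma_\tau)+D(\pi)\big)}\le\delta d/2.$$
Together with (5) and (6), this shows that (4) is at least $(1-\delta)d$. ∎

*Proof of Lemma 9.* After taking logarithms, (1) is a linear program. Its dual gives
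$$\rho(p)=\min\Big\{\prod_ip_i^{w_i}\ :\ w\ge0,\ \ \sum_{i\in e}w_i\le1\text{ for all }e\in\mathcal E\Big\}.\tag{7}$$
Fix an optimal $w$. Since $w_i\le1$ and $0\preceq A_i\preceq I$, we have $\bigotimes_iA_i\preceq\bigotimes_iA_i^{w_i}$, with the convention $A^0=I$.

We use Ando's (1979) extension of Lieb's concavity theorem. It states that, for non-negative exponents with sum at most one, the map $(B_i)\mapsto\bigotimes_iB_i^{w_i}$ is jointly concave on positive semidefinite matrices.

Average over a single seed $r_e$, holding the others fixed. Only the factors with $i\in e$ depend on this seed, and their exponents sum to at most one. Jensen's inequality gives
$$\mathbb E_{r_e}\bigotimes_iA_i^{w_i}\preceq\bigotimes_i(\mathbb E_{r_e}A_i)^{w_i}.$$
Each new matrix still depends only on the seeds seen by its party. Repeating the step for every seed yields the bound $\bigotimes_i(\mathbb EA_i)^{w_i}\preceq\rho(p)I$. ∎

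We record a consequence of (7). If $p_i'\le Cp_i$ for all $i$, where $C\ge1$, then
$$\rho(p')\le C^k\rho(p).\tag{8}$$

### A.3 Analysis for Dense Vectors

*Proof of Theorem 6.* Set $\delta=1/(4k+16)$ and take $\gamma,K$ from Lemma 8. Set $\Lambda=1/(\delta\gamma)$ and $C_0=100k^2K^k$.

**Preparing the scheme.** We make three changes. By (8), they affect only the constant $c_0$.

First, a scheme for gap $\epsilon$ also works for gap $\sqrt{C_0}\,\epsilon$. Taking $c_0$ small enough, we may therefore assume
$$\epsilon^2d\ge C_0\qquad\text{and}\qquad\epsilon\le1/(120k\Lambda).$$

Second, repeat the scheme a constant number of times with fresh seeds and take the majority, so that it errs with probability at most $0.01$. Capacities grow by at most a constant factor. We enlarge the $p_i$ accordingly, capping them at $1$.

Third, let party $i$ append its entire input with probability $p_i$, using a private coin. The decision ignores this addition. The capacity is now at most $2p_id$.

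Let $R\in[0,1]$ be the probability of answering "$G\ge\epsilon$" given the views. Let $F(x)$ be the expectation of $R$ on input $x$.

**Choosing the inputs.** Let $\bar G$ be $G$ clipped to $[-10\epsilon,10\epsilon]$. We apply Lemma 7 to
$$Q=\frac{\bar G}{20\epsilon}-F\ \in\ [-3/2,\ 1/2].$$

To bound the maximum of $\Psi$ from below, fix the first $\lceil2\epsilon d\rceil\le3\epsilon d$ coordinates of all inputs so that each has product $-1$. Leave the other coordinates uniform. By Chebyshev's inequality, $G\in[-4\epsilon,-\epsilon]$ with probability at least $0.99$, and in that case $Q\ge-0.21$. Thus $\mathbb EQ\ge-0.225$. The penalty is at most $3k\Lambda\epsilon\le0.025$. So the maximum of $\Psi$ is at least $-1/4$.

From now on, the $X_i\sim\pi_i$ are drawn from the maximizer, and $\mu_i=\mu(\pi_i)$. By (2), the $i$th summand in the penalty is at least $\delta D(\pi_i)$. Since $Q\le1/2$, it follows that
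$$\mathbb EQ\ge-1/4\qquad\text{and}\qquad D(\pi_i)\le d/(\delta\Lambda)=\gamma d.\tag{9}$$

**Clipping has little effect.** Write $Y=G-\mathbb EG=\sum_i\langle u_i,X_i-\mu_i\rangle$, where
$$u_i[j]=\frac1d\prod_{l<i}X_l[j]\prod_{l>i}\mu_l[j].$$
The vector $u_i$ depends only on $X_1,\dots,X_{i-1}$, and $\|u_i\|^2\le1/d$. Applying Claim 1 of Lemma 7 to each party in turn gives $\mathbb Ee^{sY}\le e^{ks^2/d}$ for all real $s$. Hence $\mathbb EY^2\le2k/d$ and $\Pr[|Y|>y]\le2e^{-dy^2/(4k)}$. Integrating the tail gives $\mathbb EY^4\le64k^2/d^2$.

If $G\ge\epsilon$, then $F\ge0.99$ and so $Q\le-0.49$. If $G\le-8\epsilon$, then $Q\le-0.4$. By (9), the event $-8\epsilon<G<\epsilon$ must have probability at least $1/6$. Since $\Pr[|Y|>\epsilon]\le2k/C_0<1/6$, we get $|\mathbb EG|\le9\epsilon$. Therefore
$$|G-\bar G|\le(|Y|-\epsilon)_+\le\frac{Y^2}{4\epsilon},\qquad\text{so}\qquad\sqrt{\mathbb E(G-\bar G)^2}\le\frac{2k}{\epsilon d}.\tag{10}$$

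**The test function.** By (9), Lemma 8 applies to each pair $(X_i,V_i)$. Let $\phi_i=\phi_i(X_i)$ and $\beta_i=\mathbb E[\phi_i\mid V_i]$ be the resulting random vectors.

With probability $p_i$, independently of $X_i$, the view contains $X_i$, and then $\beta_i=\phi_i$. So $p_i\,\mathbb E\phi_i\phi_i^\top\preceq\mathbb E\beta_i\beta_i^\top\preceq Kp_iI$, which gives
$$\mathbb E\,\phi_i\phi_i^\top\preceq KI.\tag{11}$$

Define $\Phi=\sum_j\prod_i\phi_i[j]$. Let $z=\sum_j\mathbf e_j^{\otimes k}$, where the $\mathbf e_j$ are the standard basis vectors, so that $\|z\|^2=d$. By independence and (11),
$$\mathbb E\Phi^2=z^\top\Big(\bigotimes_i\mathbb E\phi_i\phi_i^\top\Big)z\le K^kd.\tag{12}$$

**The decision correlates strongly with $\Phi$.** Let $B_i[j,l]=\mathbb E\big[\phi_i[j]X_i[l]\big]\in[-1,1]$. Then
$$\mathbb E[G\Phi]=\frac1d\sum_{j,l}\prod_iB_i[j,l].$$

By Lemma 8, $\operatorname{tr}B_i\ge(1-\delta)d$. Numbers $b_i\in[-1,1]$ satisfy $\prod_ib_i\ge1-\sum_i(1-b_i)$. So the terms with $j=l$ contribute at least $1-k\delta$.

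Each $\phi_i[j]$ is centered and bounded by one, and $\operatorname{Cov}(X_i)\preceq I/(1-\delta)$. Hence every row of $B_i$ has squared norm at most $1/(1-\delta)\le1+2\delta$. The squares of the diagonal entries sum to at least $(1-\delta)^2d\ge(1-2\delta)d$. So the squares of the other entries sum to at most $4\delta d$. By Cauchy–Schwarz applied to $B_1$ and $B_2$, the terms with $j\ne l$ contribute at most $4\delta$ in absolute value.

We conclude that $\mathbb E[G\Phi]\ge1-(k+4)\delta=3/4$. By (10) and (12),
$$\mathbb E[\bar G\Phi]\ge\frac34-\frac{2kK^{k/2}}{\epsilon\sqrt d}\ge\frac12.$$
Claim 2 of Lemma 7, summed over $j$, gives $\mathbb E[Q\Phi]\le k\Lambda$. Therefore
$$\mathbb E[R\Phi]=\mathbb E[F\Phi]\ge\frac1{40\epsilon}-k\Lambda\ge\frac1{60\epsilon}.\tag{13}$$

**The views say little about $\Phi$.** Let $r$ denote all the shared seeds. Given $r$, the pairs $(X_i,V_i)$ are independent, and the law of the $i$th pair depends only on the seeds seen by party $i$. Hence
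$$\mathbb E[\Phi\mid V_1,\dots,V_k]=\sum_j\prod_i\beta_i[j].$$

Let $A_i=\frac1K\mathbb E[\beta_i\beta_i^\top\mid r]$. The input $X_i$ is independent of $r$, so Jensen's inequality and (11) give $A_i\preceq I$. Lemma 8 gives $\mathbb EA_i\preceq p_iI$. Since $R\in[0,1]$ is a function of the views, Lemma 9 yields
$$\big(\mathbb E[R\Phi]\big)^2\le\mathbb E\Big(\sum_j\prod_i\beta_i[j]\Big)^2=K^k\,z^\top\,\mathbb E\Big[\bigotimes_iA_i\Big]\,z\le K^kd\,\rho(p).$$
Comparing this with (13) gives $\rho(p)\ge1/(3600K^k\epsilon^2d)$. ∎

### A.4 Putting Everything Together

*Proof of Theorem 2, part 1.* Let $d=\lfloor T/2^{k-2}\rfloor$. The assumption $\sqrt T\le cT$ forces $T\ge c^{-2}$, so $d\ge T/2^{k-1}$ when $c$ is small.

**From signs to binary vectors.** A *region* consists of $2^{k-1}d\le2T$ indices $(j,\sigma)$, where $j\in[d]$ and $\sigma\in\{\pm1\}^k$ has product $1$. Party $i$ writes $x\in\{\pm1\}^d$ into a region by placing ones at the indices with $\sigma_i=x[j]$. This uses $2^{k-2}d\le T$ ones. If all parties write into the same region, that region contributes $d(1+G)/2\le T$ to the inner product.

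Let $s_i=\lfloor N_i/T\rfloor$ and $L=20\max_is_i^2+1$. Since $2TL\le42N^2/T\le n$, there is room for $L$ disjoint regions.

**Padding the inputs.** Fix a party $i$ and distributions $\nu_1,\dots,\nu_L$ on $\{\pm1\}^d$. For each region $\ell$, define a randomized map $\mathcal C_{i,\ell}$ that acts on an input $x$ as follows.

1. Write $x$ into region $\ell$.
2. Privately choose $s_i-1$ other regions uniformly at random. Into each chosen region $\ell'$, write an independent sample from $\nu_{\ell'}$.
3. Sketch the resulting vector, which has at most $N_i$ ones, and output the view.

We choose the distributions so that every $\nu_\ell$ attains the capacity of $\mathcal C_{i,\ell}$. To see that this is possible, consider the game in which player $\ell$ picks $\nu_\ell$ and is paid the mutual information across $\mathcal C_{i,\ell}$. The strategy sets are compact and convex. Each payoff is continuous, and it is concave in the player's own strategy because $\mathcal C_{i,\ell}$ does not depend on $\nu_\ell$. Such a game has an equilibrium (Rosen, 1965).

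Now pick a uniform set $J$ of $s_i$ regions, fill them with independent $X_\ell\sim\nu_\ell$, and let $V$ be the resulting view. The $X_\ell$ are independent of each other, of $J$, and of the seeds. So
$$m_i\ge I\big((X_\ell)_{\ell\in J};V\mid J\big)\ge\sum_\ell\frac{s_i}L\,I(X_\ell;V\mid J,\ \ell\in J)\ge\sum_\ell\frac{s_i}L\,I(X_\ell;V\mid\ell\in J).$$
The last mutual information is the capacity of $\mathcal C_{i,\ell}$. Thus the average capacity over $\ell$ is at most $m_i/s_i$.

Do this for every party, and sum the capacities weighted by $s_i/m_i$. The sum has average at most $k$ over $\ell$. So there is one region $\ell$ such that, for all $i$, the capacity of $\mathcal C_{i,\ell}$ is at most
$$km_i/s_i\le k2^k\,d\,m_i/N_i.$$

**The reduction.** Let each party apply $\mathcal C_{i,\ell}$ to its sign vector. Parties 1 and 2 choose a common padding region with probability at most $s_1s_2/(L-1)\le1/20$. Otherwise the inner product is exactly $d(1+G)/2$.

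Set $\epsilon=3\Delta/d$. Comparing the estimate with $d/2$ distinguishes $G\ge\epsilon$ from $G\le-\epsilon$ with probability at least $\frac23\cdot\frac{19}{20}>0.6$. When $c$ is small, $d^{-1/2}\le\epsilon\le c_0$. Apply Theorem 6 with $p_i'=\min(1,k2^kp_i)$. It gives
$$\rho(p')\ge\frac{c_0d}{9\Delta^2}\ge\frac{c_0}{9\cdot2^{k-1}}\cdot\frac T{\Delta^2},$$
and (8) completes the proof. ∎

*Proof of Theorem 2, part 2.* First ignore line 3 of Algorithm 1. An index at which all vectors equal one lies in every sketch with probability $\prod_eq_e=\rho(p)$. The estimate is therefore unbiased, with variance at most $T(1/\rho(p)-1)\le\Delta^2/4$. By Chebyshev's inequality, it errs by more than $\Delta$ with probability at most $1/4$. By Markov's inequality, line 3 discards some sketch with probability at most $1/20$. The total is less than $1/3$.

For the variant, round each $q_e$ up to a power of two, and generate $J_e$ by a pairwise independent hash function. The variance bound still holds. Since $q_e\ge\rho(p)\ge1/n$, each function has a description of $O(\log n)$ bits. Party $i$ sends its hash functions and the bits $\mathbf a_i[j]$ for $j\in\bigcap_{e\ni i}J_e$. The expected number of these bits is at most $2^{|\mathcal E|}p_in$. The party discards its sketch if the number exceeds $20k$ times this bound. ∎

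*Proof of Corollary 3.* For the lower bound, apply part 1 with $T=N_i=N=\lfloor n/42\rfloor$ and $\Delta=\epsilon n$. It shows that sketches of $m$ bits need $(m/N)^\kappa\ge cT/\Delta^2$.

For the upper bound, apply the variant in part 2 with $T=N_i=n$ and $p_i=\min(1,4/(\epsilon^2n))^{1/\kappa}$. No seed is seen by all parties, so $\kappa\ge k/(k-1)$. Hence $p_in\ge n^{1/k}$, which absorbs the $\log n$ term. ∎

*Proof of Corollary 4.* The lower bound is Theorem 5 with $d=N$.

For the upper bound, store the norms and scale both vectors to unit length. Let $s=\lceil3\sqrt N/\epsilon\rceil\le N$. The first party keeps each non-zero entry independently with probability $u_j=\min(1,s(\mathbf a[j]^2+1/N))$. The second party uses the corresponding probability $v_j$.

The estimate is the sum of $\mathbf a[j]\mathbf b[j]/(u_jv_j)$ over the indices kept by both. It is unbiased, and an index $j\in\mathcal I$ contributes $\mathbf a[j]^2\mathbf b[j]^2\big(1/(u_jv_j)-1\big)$ to its variance. There are three cases.

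- If both probabilities are below one, the contribution is at most $N\mathbf a[j]^2/s^2$.
- If exactly one is below one, it is at most $\max(\mathbf a[j]^2,\mathbf b[j]^2)/s$.
- If both equal one, it is zero.

Since $1/s\le N/s^2$, the variance is at most
$$\frac N{s^2}\big(\|\mathbf a_{\mathcal I}\|^2+\|\mathbf b_{\mathcal I}\|^2\big)\le\frac29\,\epsilon^2\max\big(\|\mathbf a_{\mathcal I}\|^2,\|\mathbf b_{\mathcal I}\|^2\big).$$
Each sketch has expected size at most $2s$, and we discard it if its size exceeds $40s$. The total failure probability is at most $2/9+1/10<1/3$. Multiplying the estimate by $\|\mathbf a\|\|\mathbf b\|$ gives the guarantee of Fact 1. ∎
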